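# The Uncertainty Threshold of Cone-Constrained Linear-Quadratic Control with Previewed Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when an infinite-horizon linear-quadratic problem has finite cost if the state is a vector, the system matrices $(A_t,B_t)$ are i.i.d., the control lies in a closed convex cone, and the controller sees the matrices $h$ steps ahead. Assuming that $A_t$ is square integrable, we prove that some finite preview suffices if and only if an adjoint growth rate $\rho_*$ is below one. We evaluate $\rho_*$ for deterministic $A_t$ and for isotropic actuation. For a standard Gaussian $B_t$ independent of $A_t$, it equals the open-loop mean-square growth rate times the solid angle of the dual cone, so each nonnegative input is worth exactly a factor of two.

We then determine the price of finite preview in two models with a deterministic invertible state matrix. In the Gaussian model with a nontrivial pointed cone and semisimple dominant eigenvalues, the price eventually vanishes if there is only one dominant eigenvalue, and otherwise has exact order $1/h$. For every controllable, unconstrained single-input plant behind an erasure channel, we find the coefficient of $(\log h)/h$ in the threshold. By duality, this gives the asymptotics of the critical loss probability of estimators that remember $h$ packet outcomes.

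## I. Introduction

This paper concerns the infinite-horizon linear-quadratic (LQ) control of a discrete-time system whose matrices are random and whose control is confined to a cone. Such models describe actuators that can push but not pull, commands sent over lossy links, and portfolios without short sales. The first question about them is whether the cost can be made finite.

Without constraints, the answer is the uncertainty threshold principle of Athans et al. [1] and its vector versions [2]. With constraints, the explicit results concern a scalar state [3]–[5]. Our starting point is the work of Wu et al. [6], who solve the scalar-state problem under constraints $Hu\le \mathbf d|x|$ by two coupled Riccati equations. They show that the threshold of [1] no longer decides finiteness, and they supply an iterative test and a sufficient condition. Their method relies on the state having only two directions. For a vector state without noise, there are the eigenvector tests of Brammer [7] and of Evans and Murthy [8]. We know of no threshold formula that allows a vector state, random matrices and a cone constraint together.

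The threshold also depends on what the controller knows. Ranade and Sahai [9] quantify the value of side information about a scalar actuation gain. Arya et al. [10] show how the inability to plan limits a vector system with random actuation directions. Optimal preview control of unconstrained jump systems is treated in [11]. For additive disturbances [12], and for uniformly controllable time-varying systems [13], the loss from finite preview decays geometrically.

Preview in control is dual to memory in estimation. The critical loss probability of the Kalman filter with intermittent observations [14] was determined by Park and Sahai [15], and general random measurement matrices are treated in [16]. A constant filter gain generally tolerates fewer losses [17]. Between these extremes lie the estimators of Smith and Seiler [18], whose gain depends on the last $h$ packet outcomes.

Our contributions are as follows.

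First, for i.i.d. matrices with square-integrable $A_t$ and any closed convex cone, we give a necessary and sufficient condition for finite cost under some finite preview (Theorem 1). The input matrix and the cone enter only through the probability that a given adjoint vector cannot be acted against. We evaluate the threshold when that probability is independent of direction, and when $A_t$ is deterministic (Theorem 2). For deterministic $A_t$ and no constraint, the limiting threshold is the dual of the results in [15], [16], and we do not claim that case as new.

Second, we show that convergence in the preview length can be far slower than geometric. For Gaussian actuation with a nontrivial pointed cone and invertible $A_t$, we give spectral conditions under which the gap is exponentially small, zero, or of exact order $1/h$ (Theorem 3). For a controllable single-input plant with invertible state matrix behind an erasure channel, we find the sharp $(\log h)/h$ term (Theorem 4).

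The upper bound in Theorem 1 uses the support-constraint argument of scenario optimization [19]. The factor of two per input goes back to Wendel's theorem [20]. The lower bounds use the martingale duality of quadratic hedging [21], applied to adjoint vectors that we split repeatedly just beyond the controller's sight.

We do not solve the vector problem without preview. For that problem our condition is only necessary. Among the constraints of [6], we cover the conic ones, $\mathbf d=0$.

Section II formulates the problem. Sections III and IV treat long and finite preview, respectively. Section V gives the application to estimation, Section VI gives examples, and Section VII concludes.

*Notations.* A prime denotes transposition, $\operatorname{spr}$ the spectral radius, and $\sigma_2$ the second largest singular value. The dual of a cone $\mathcal K$ is $\mathcal K^*=\{y: y'u\ge0\text{ for all }u\in\mathcal K\}$. A *window* is an interval of integer times. Positive constants $c,C$ may change from line to line. They do not depend on the horizon, and they depend on $h$ only when written $c_h,C_h$.

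## II. Problem Formulations

### A. Problem with Preview

Consider the system

$$x_{t+1}=A_tx_t+B_tu_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathcal K\subset\mathbb R^m. \tag{1}$$

**Assumption 1.** The set $\mathcal K$ is a closed convex cone. The pairs $(A_t,B_t)$ are independent copies of $(A,B)$, and $\mathbb E\|A\|^2<\infty$.

This assumption is in force throughout. The matrices $A$ and $B$ may be dependent. Write $\Phi_{T,t}=A_{T-1}\cdots A_t$ and $\Phi_T=\Phi_{T,0}$. The open-loop mean-square growth rate is $\rho_A=\operatorname{spr}\mathbb E[A\otimes A]$.

Let $\mathcal F_t=\sigma(A_s,B_s:s<t)$. A control has *preview* $h\in\{0,1,\dots,\infty\}$ if each $u_t$ is $\mathcal F_{t+h}$-measurable. The information pattern of [6] is $h=0$. Given $\mathbf C\succ0$, we consider

$$(\mathcal P^h_{\rm LQ})\qquad \inf\ \mathbb E\sum_{t\ge0}\begin{pmatrix}u_t\\x_t\end{pmatrix}'\mathbf C\begin{pmatrix}u_t\\x_t\end{pmatrix}\quad\text{over controls with preview }h.$$

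The problem is *finite* if its value is finite for every $x_0$.

Call $r>0$ *attainable* if, for every $x_0$, some control with preview $h$ satisfies

$$\sum_{t\ge0}r^{-t}\,\mathbb E\big[|x_t|^2+|u_t|^2\big]<\infty. \tag{2}$$

The *uncertainty threshold* $\rho_h$ is the infimum of the attainable $r$. It is nonincreasing in $h$. The problem is finite if $\rho_h<1$ and is not finite if $\rho_h>1$.

### B. The Adjoint Growth Rate

If $B_t'p\in\mathcal K^*$, no admissible $u_t$ can lower $p'x_{t+1}$. Using a regular conditional law, define

$$\nu(A,p)=\mathbb P(B'p\in\mathcal K^*\mid A).$$

Given a horizon $T$ and a vector $p$, set $p_t=\Phi_{T,t}'p$ and

$$\beta_T=\mathbb E\Big[\sup_{|p|=1}|p_0|^2\prod_{t<T}\nu(A_t,p_{t+1})\Big]. \tag{3}$$

The supremum is universally measurable. The expectation involves only the $A_t$.

The function $\nu$ is invariant under positive scaling of $p$. Splitting the product at an intermediate time therefore gives $\beta_{T+T'}\le\beta_T\beta_{T'}$. Hence we can define

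$$\rho_*=\lim_T\beta_T^{1/T}=\inf_T\beta_T^{1/T}.$$

## III. The Threshold for Long Preview

### A. Actuation Separation Theorem

We begin with a conic form of the support-constraint lemma of [19].

**Lemma 1.** *Let $\mathcal C_0,\dots,\mathcal C_{T-1}$ be closed convex cones in $\mathbb R^n$ and let $y\in\mathbb R^n$. Let $p^I$ be the projection of $y$ onto $\bigcap_{t\in I}\mathcal C_t$, with $p^\emptyset=y$. If $p=p^{[0,T)}$ is nonzero, then $p=p^I$ for some $I$ with $|I|\le n-1$.*

*Proof.* Let $H=\{w:y'w=1\}$. A closed convex cone meets $H$ exactly when the projection $\tilde p$ of $y$ onto it is nonzero. In that case $\tilde p/|\tilde p|^2$ is the unique shortest vector of the intersection.

Thus the sets $\mathcal C_t\cap H$ and the set $\{w\in H:|w|<1/|p|\}$ have no common point. By Helly's theorem in dimension $n-1$, a subfamily of at most $n$ of them has no common point. The subfamily must include the last set, since the others all contain $p/|p|^2$. Let $I$ index its other members. Then $p/|p|^2$ is the shortest vector of $H\cap\bigcap_{t\in I}\mathcal C_t$, so $p^I=p$. ∎

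For given matrices, let $D_T(x)$ be the infimum of $|x_T|^2$ over $u_0,\dots,u_{T-1}\in\mathcal K$ when $x_0=x$. Put

$$a_T=\sup_{|x|=1}\mathbb E D_T(x).$$

The reachable cone $\sum_t\Phi_{T,t+1}B_t\mathcal K$ has dual

$$\mathcal C=\bigcap_{t<T}\mathcal C_t,\qquad \mathcal C_t=\{p:B_t'p_{t+1}\in\mathcal K^*\}.$$

By Moreau's decomposition, $D_T(x)$ is the squared length of the projection of $\Phi_Tx$ onto $\mathcal C$. Equivalently,

$$D_T(x)^{1/2}=\max\{x'p_0:\ p\in\mathcal C,\ |p|\le1\}. \tag{4}$$

If $\mathcal C=\{0\}$, the reachable cone is convex and dense, so it is all of $\mathbb R^n$.

**Lemma 2.** *Let $\mathcal A=\sigma(A_t:t\ge0)$. Then $\beta_T\le2na_T$. For $|x|=1$,*

$$\mathbb E[D_T(x)\mid\mathcal A]\le\sum_{|I|\le n-1}\ \sup_{|p|=1}|p_0|^2\prod_{t\notin I}\nu(A_t,p_{t+1}), \tag{5}$$

*and*

$$\mathbb P(\mathcal C\ne\{0\}\mid\mathcal A)\le2n\sum_{|I|\le n-1}\ \sup_{|p|=1}\prod_{t\notin I}\nu(A_t,p_{t+1}). \tag{6}$$

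*Proof.* Condition on $\mathcal A$. The cones $\mathcal C_t$ are then independent, and $p\in\mathcal C_t$ has probability $\nu(A_t,p_{t+1})$.

For every unit vector $p$, (4) gives

$$\sum_{i,\pm}D_T(\pm e_i)\ge|p_0|^2\mathbf 1_{\{p\in\mathcal C\}}.$$

Take the conditional expectation, then the supremum over $p$, and then the expectation. This gives $\beta_T\le2na_T$.

For any $y$ and any Borel $f\ge0$ with $f(0)=0$, Lemma 1 gives

$$f(p^{[0,T)})\le\sum_{|I|\le n-1}f(p^I)\prod_{t\notin I}\mathbf 1_{\{p^I\in\mathcal C_t\}}.$$

The vector $p^I$ is independent of the cones with $t\notin I$. In expectation, each indicator can therefore be replaced by the corresponding value of $\nu$.

For (5), take $y=\Phi_Tx$ and $f(p)=|p|^2$. If $p^I\neq0$ has direction $p$, then $|p^I|=y'p\le|p_0|$.

For (6), take $f=\mathbf 1_{\{p\ne0\}}$. If $\mathcal C\neq\{0\}$, one of the vectors $y=\pm e_i$ has a nonzero projection. ∎

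**Theorem 1.** *Under Assumption 1,*

$$\lim_{h\to\infty}\rho_h=\rho_\infty=\rho_*.$$

*Moreover, the following are equivalent:*

1. *$\rho_*<1$;*
2. *$(\mathcal P^h_{\rm LQ})$ is finite for some finite $h$;*
3. *$(\mathcal P^\infty_{\rm LQ})$ is finite.*

*Proof.* Suppose that $r$ is attainable with $h=\infty$. Then $r^{-T}\mathbb ED_T(\pm e_i)\to0$. By (4), $D_T^{1/2}$ is sublinear, so $a_T\le\sum_{i,\pm}\mathbb ED_T(\pm e_i)$. Lemma 2 now gives $\beta_T<r^T$ for some $T$, and hence $\rho_*<r$. Thus $\rho_*\le\rho_\infty$. The case $r=1$ shows that statement 3 implies statement 1.

Next we prove that

$$\rho_h\le a_h^{1/h},\qquad 1\le h<\infty. \tag{7}$$

For given matrices, define

$$J_\varepsilon(x)=\min_{u_0,\dots,u_{h-1}\in\mathcal K}\Big\{|x_h|^2+\varepsilon\sum_{t<h}\big(|x_t|^2+|u_t|^2\big)\Big\}.$$

The minimizer is unique and continuous in the data. Comparison with $u=0$ shows that $\mathbb EJ_\varepsilon$ is finite. It is convex and hence continuous. As $\varepsilon\downarrow0$, it decreases to the continuous function $\mathbb ED_h$. By Dini's theorem, the convergence is uniform on the unit sphere.

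If $r^h>a_h$, there are therefore $\varepsilon>0$ and $\theta<1$ with $\mathbb EJ_\varepsilon(x)\le\theta r^h|x|^2$ for all $x$. Apply the minimizer on consecutive blocks of length $h$. This control has preview $h$, and the state at the start of each block is independent of that block's matrices. Thus

$$\mathbb E|x_{kh}|^2\le(\theta r^h)^k|x_0|^2.$$

The expected sum of $|x_t|^2+|u_t|^2$ over block $k$ is at most $\varepsilon^{-1}r^h\,\mathbb E|x_{kh}|^2$. So (2) holds, which proves (7).

Finally, fix $r>\rho_*$, so that $\beta_k\le Cr^k$ for all $k$. In a nonzero term of (5), write $|p_0|^2=\prod_t|p_t|^2/|p_{t+1}|^2$. Each $t\in I$ contributes at most $\|A_t\|^2$. The remaining times form at most $n$ intervals, and each contributes at most the supremum in (3) for that interval. These bounds are independent, so $a_T\le CT^{n-1}r^T$.

By (7), $\limsup_h\rho_h\le r$. This proves the formula and shows that statement 1 implies statement 2. Statement 2 clearly implies statement 3. ∎

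### B. Explicit Thresholds

When $A$ is deterministic, write $\nu(p)$ for $\nu(A,p)$. For each nonzero eigenvalue modulus $\lambda$, let $\mathcal N_\lambda$ be the span of the real and imaginary parts of the eigenvectors of $A'$ with eigenvalues of modulus $\lambda$. The powers of $A'/\lambda$ on $\mathcal N_\lambda$ have as their closure a compact group $G_\lambda$. We denote its Haar probability measure by $dg$.

**Theorem 2.**

*(i) If $\nu(A,p)=\nu(A)$ for all $p\ne0$, then*

$$\rho_*=\operatorname{spr}\mathbb E[\nu(A)\,A\otimes A].$$

*(ii) If $A$ is deterministic, then, with an empty supremum read as zero,*

$$\rho_*=\sup_\lambda\ \sup_{0\ne p\in\mathcal N_\lambda}\lambda^2\exp\int_{G_\lambda}\log\nu(gp)\,dg. \tag{8}$$

*Proof.* (i) Here $\beta_T=\mathbb E[\|\Phi_T\|^2\prod_t\nu(A_t)]$. Up to a factor $n$, this is $\operatorname{tr}\mathcal L^T(I)$, where $\mathcal L(X)=\mathbb E[\nu(A)A'XA]$. Since $\mathcal L$ is completely positive, this trace is comparable to $\|\mathcal L^T\|$. Gelfand's formula gives the claim.

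(ii) For the lower bound, test (3) with $gp/|gp|$, take logarithms, and integrate over $g$. By invariance of Haar measure,

$$\log\beta_T\ge T\Big(2\log\lambda+\int\log\nu(gp)\,dg\Big).$$

For the upper bound, assume $\rho_*>0$. Discarding $n$ steps does not change the rate, so we may restrict $p$ to the range of $(A')^n$. There $A'$ is invertible. On the unit sphere of this space, put

$$F(p)=\frac{A'p}{|A'p|},\qquad \varphi(p)=\log\big(|A'p|^2\nu(p)\big).$$

The function $\varphi$ is bounded above. It is upper semicontinuous because $\mathcal K^*$ is closed.

Take orbits maximizing $\sum_{t<T}\varphi(F^tp)$. A weak limit $\mu$ of their empirical measures is $F$-invariant and satisfies $\int\varphi\,d\mu\ge\log\rho_*$.

By the Jordan form, every limit point of an orbit lies in some $\mathcal N_\lambda$. Poincaré recurrence shows that $\mu$ is carried by these spaces. Its restriction to $\mathcal N_\lambda$ is invariant under $F$, and hence under all the maps $p\mapsto gp/|gp|$. Averaging $\varphi$ over $g$ bounds $\int\varphi\,d\mu$ by the logarithm of the right side of (8). ∎

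Part (i) applies when $\mathcal K=\mathbb R^m_+$ and, given $A$, the matrix $B$ has a density invariant under sign changes of its columns. In that case

$$\rho_*=2^{-m}\rho_A,$$

whatever the dimension of the state.

Formula (8) also contains the classical tests. If $B$ is deterministic, the integral is finite only when $B'gp\in\mathcal K^*$ for every $g$. Consider the average $\bar p=\int gp\,dg$. If $\bar p\neq0$, it is an eigenvector with positive eigenvalue and $B'\bar p\in\mathcal K^*$, which is the obstruction of [7], [8]. If $\bar p=0$, the whole orbit annihilates $B\mathcal K$, which is the obstruction in the Hautus test.

## IV. The Threshold for Finite Preview

### A. A Waiting Policy

In this subsection $A$ is deterministic and invertible. Put $z_t=A^{-t}x_t$. We say that $p$ *survives* time $t$ if

$$B_t'(A')^{-t-1}p\in\mathcal K^*.$$

In that case $p'z_{t+1}\ge p'z_t$ for every control.

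Let $\lambda_1>\lambda_2>\cdots$ be the eigenvalue moduli. Let $\mathcal E_i$ be the real generalized eigenspace of $A'$ for modulus $\lambda_i$, and let $\mathcal V_i=\mathcal E_1\oplus\cdots\oplus\mathcal E_i$, with $\mathcal V_0=\{0\}$. The number of dominant eigenvalues, counted with multiplicity, is $d=\dim\mathcal E_1$.

A window is *$i$-controllable* if no nonzero $p\in\mathcal V_i$ survives all of it. Let $\chi_i(T)$ be the probability that $[0,T)$ contains no $i$-controllable window of length $h$.

**Lemma 3.** *For deterministic invertible $A$ and finite $h\ge1$,*

$$\rho_h\le\max_i\ \lambda_i^2\inf_{T\ge h}\chi_i(T)^{1/T}.$$

*Proof.* In an $i$-controllable window, the reachable cone modulo $\mathcal V_i^\perp$ has trivial dual. Every state can therefore be steered into $\mathcal V_i^\perp$.

Call the window $M$-good if this can be done from every $x$ with $\sum(|x_t|^2+|u_t|^2)\le M|x|^2$, the final state included. Every $i$-controllable window is $M$-good for large $M$: steer the vectors $\pm e_j$ and take nonnegative combinations of the controls. Let $\chi_i^M(T)$ be the analogue of $\chi_i(T)$ for $M$-good windows. It decreases to $\chi_i(T)$ as $M\to\infty$.

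The policy works in stages. Stage $i$ starts from a state $x\in\mathcal V_{i-1}^\perp$. This subspace is invariant under $A$, which has spectral radius $\lambda_i$ on it. Counting time from the start of the stage, apply zero control until the first time $\tau$ at which an $M$-good window begins. Then steer into $\mathcal V_i^\perp$ at least cost. By independence,

$$\mathbb P(\tau\ge t)\le\chi_i^M(T)^{\lfloor t/T\rfloor}.$$

If $r>\lambda_i^2\chi_i^M(T)^{1/T}$, the weighted cost (2) of this stage, including its final state, is at most a constant times $|x|^2$.

The time $\tau+h$ is an $(\mathcal F_t)$-stopping time, so the next stage sees fresh matrices. The last stage ends at zero. Letting $M\to\infty$, with $T$ chosen separately for each stage, proves the lemma. ∎

### B. Gaussian Actuation

**Assumption 2.** The matrix $B$ has independent standard Gaussian entries and is independent of $A$. The matrix $A$ is almost surely invertible. The cone $\mathcal K$ is not $\{0\}$ and contains no line.

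Now $\nu(A,p)$ equals a constant $\nu\in(0,\frac12]$ for $p\ne0$, namely the solid angle of $\mathcal K^*$. Theorem 2 gives $\rho_*=\nu\rho_A$. Write $\Delta_h=\log(\rho_h/\rho_*)$.

**Theorem 3.** *Under Assumption 2, $\Delta_h=O((\log h)/h)$. In addition, the following hold for all sufficiently large $h$.*

*(i) If $n\ge2$ and $\limsup_T(\mathbb E\,\sigma_2(\Phi_T)^2)^{1/T}<\rho_A$, then $\Delta_h\le Ce^{-ch}$.*

*(ii) If $A$ is deterministic and $d=1$, then $\Delta_h=0$.*

*(iii) If $A$ is deterministic, $d\ge2$, and the dominant eigenvalues are semisimple, then $c/h\le\Delta_h\le C/h$.*

The hypothesis of (i) holds, for instance, when $A$ also has independent standard Gaussian entries. Then $\rho_A=n$, while $\mathbb E\,\sigma_2(\Phi_T)^2\le\mathbb E\|{\wedge^2}\Phi_T\|\le C(n(n-1))^{T/2}$.

*Proof.* The Jordan form of $\mathbb E[A\otimes A]$ gives $\mathbb E\|\Phi_T\|^2\le C(T+1)^{n^2}\rho_A^T$. The first claim follows from (5) and (7). From (6) we also have

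$$\mathbb P(\mathcal C\ne\{0\}\mid\mathcal A)\le CT^{n-1}\nu^T. \tag{9}$$

The cone $\mathcal K^*$ contains a unit ball, say with center $e$. Its $\delta$-neighborhood therefore lies in $\mathcal K^*-\delta e$. Shifting a standard Gaussian vector $g$ by $\delta e$ changes probabilities by at most $\delta|e|$. Hence

$$\mathbb P(\operatorname{dist}(g,\mathcal K^*)\le\delta)\le\nu+C\delta. \tag{10}$$

**Proof of (i).** Call $B$ *effective* against a unit vector $w$ if some $u\in\mathcal K$ satisfies $w'Bu=-1$ and $|u|+|Bu|\le M$. By rotation invariance, the probability $\nu_M$ that this fails does not depend on $w$.

If $\operatorname{dist}(B'w,\mathcal K^*)>M^{-1/2}$, some unit $u\in\mathcal K$ has $w'Bu<-M^{-1/2}$. Then $B$ is effective unless $1+\|B\|>M^{1/2}$. By (10) and Markov's inequality, $\nu_M\le\nu+CM^{-1/2}$.

Given $\varepsilon\in(0,1)$, choose $M=C\varepsilon^{-2}$ so that $\nu_M\le(1+\varepsilon)\nu$. Put $r=(1+\varepsilon)^2\rho_*$.

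We describe one cycle of the policy. Let $w_t$ be a top right singular vector of $\Phi_{t+h,t+1}$, chosen measurably and signed so that $w_t'\Phi_{t+1}x_0\ge0$. It is known at time $t$. Apply zero control until the first time $\tau$ at which $B_\tau$ is effective against $w_\tau$. Then $\mathbb P(\tau\ge t\mid\mathcal A)=\nu_M^t$.

At time $\tau$, apply the multiple of the effective control that makes $x_{\tau+1}\perp w_\tau$. It gives $|x_{\tau+1}|\le(1+M)|\Phi_{\tau+1}x_0|$. If the next $h-1$ steps allow every state $x$ to be steered to zero at cost at most $M'|x|^2$, steer to zero. Otherwise call these steps *bad* and apply zero control, so that

$$|x_{\tau+h}|\le\sigma_2(\Phi_{\tau+h,\tau+1})\,|x_{\tau+1}|.$$

Set $\kappa=\mathbb E[\sigma_2(\Phi_{h-1})^2\mathbf 1_{\{[0,h-1)\text{ is bad}\}}]$. By dominated convergence, (9) and the hypothesis, we can choose $M'$ so large that $\kappa\le C\rho_*^he^{-ch}$. Conditioning on $\mathcal A$ and using independence gives

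$$\mathbb E\big[r^{-\tau-h}|x_{\tau+h}|^2\big]\le(1+M)^2r^{-h}\kappa\sum_{t\ge0}\Big(\frac{\nu_M}r\Big)^t\mathbb E|\Phi_{t+1}x_0|^2\le C\varepsilon^{-n^2-5}e^{-ch}|x_0|^2.$$

For $\varepsilon=e^{-c'h}$ with $c'$ small and $h$ large, this is at most $|x_0|^2/2$. The same convergent series bounds the weighted cost of the cycle by $C_h|x_0|^2$. Restarting at the stopping time $\tau+h$ shows that $r$ is attainable. Thus $\Delta_h\le2\varepsilon$.

**Reduction for (ii) and (iii).** By (9), $\chi_i(h)\le Ch^{n-1}\nu^h$. For large $h$, the terms with $i\ge2$ in Lemma 3 are therefore smaller than $\rho_*=\nu\lambda_1^2$. For the upper bounds, it remains to estimate $\chi_1$.

**Proof of (ii).** Let $p$ span $\mathcal E_1$. Almost surely, $p$ and $-p$ never survive the same time. For $h\ge2$, consecutive windows overlap. If none is $1$-controllable, one of $\pm p$ must survive all of $[0,T)$. Hence $\chi_1(T)\le2\nu^T$, and Lemma 3 gives $\rho_h\le\rho_*$.

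**Two estimates for (iii).** Let $p,\tilde p\in\mathcal E_1$ be unit vectors at angle $\theta$. We claim that, uniformly in $t$ and for small $\varepsilon$,

$$\nu(1-C\theta)\le\mathbb P(p\text{ and }\tilde p\text{ survive }t)\le\nu(1-c\theta), \tag{11}$$

$$\mathbb P(\text{some unit vector of }\mathcal E_1\text{ within angle }\varepsilon\text{ of }p\text{ survives }t)\le\nu+C\varepsilon. \tag{12}$$

By semisimplicity, the maps $(A')^{-t-1}$ have bounded condition numbers on $\mathcal E_1$. They distort angles by bounded factors, so we may omit them.

In any fixed plane, the directions $w$ with $B'w\in\mathcal K^*$ form, up to a null set, an arc of random length $\psi\le\pi$. Its law is rotation invariant. Two directions at angle $\theta$ thus both belong to it with probability $\mathbb E(\psi-\theta)^+/(2\pi)$, and $\nu=\mathbb E\psi/(2\pi)$. The inequalities

$$\psi-\theta\le(\psi-\theta)^+\le\psi(1-\theta/\pi)$$

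give (11).

The event in (12) implies $\operatorname{dist}(B'p,\mathcal K^*)\le C\varepsilon\|B'|_{p^\perp}\|$. The last norm is integrable and independent of $B'p$. So (10) gives (12).

**Upper bound in (iii).** Put $L=\lfloor h/2\rfloor$. Let $\mathcal Z$ be a maximal $1/L$-separated subset of the unit sphere of $\mathcal E_1$. Cut $[0,KL)$ into $K\geq3$ blocks of length $L$.

If no window is $1$-controllable, each pair of consecutive blocks has a common surviving unit vector. That vector lies within $1/L$ of a point of $\mathcal Z$. Each interior block is thereby assigned two points of $\mathcal Z$.

For two given points at angle $\theta$, (11) and (12) bound the probability that both caps contain survivors of the block by

$$\big(\nu(1-c\theta)+C/L\big)^L\le C\nu^Le^{-cL\theta}.$$

There are $O(j^{d-1})$ points of $\mathcal Z$ within angle $j/L$ of a given point. Summing over the second point therefore gives at most $C\nu^L$. The blocks are independent, so

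$$\chi_1(KL)\le|\mathcal Z|\,(C\nu^L)^{K-2}.$$

Letting $K\to\infty$ in Lemma 3 gives $\Delta_h\le C/h$.

**Lower bound in (iii).** Put $\alpha=2\pi/h$. In a fixed plane of $\mathcal E_1$, let $w_j$, $j\in\mathbb Z/h\mathbb Z$, be the unit vector at angle $j\alpha$. Then

$$w_{j-1}+w_{j+1}=2\cos\alpha\;w_j.$$

Let $\Omega_k(j)$ be the event that $w_j$ survives the block $[kh,(k+1)h)$. It has probability $\nu^h$. For large $h$, it contains $\Omega_k^*(j):=\Omega_k(j-1)\cap\Omega_k(j+1)$. By (11), there are $c_1,c_2\in(0,1)$, independent of $h$, such that

$$\mathbb P(\Omega_k(i)\cap\Omega_k(j))\le(1-c_1)\nu^h\quad(i\ne j),\qquad\mathbb P(\Omega_k^*(j))\ge c_2\nu^h. \tag{13}$$

Define independent random matrices $Q_k$ as follows:

- On $\Omega_k^*(i)$, put $Q_k(i,i\pm1)=\nu^{-h}/(2\cos\alpha)$.
- On $\Omega_k(i)\setminus\Omega_k^*(i)$, put $Q_k(i,i)=\nu^{-h}$.
- All other entries are zero.

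Let $\mu_0$ be the unit mass at $0$, let $\mu_{k+1}=\mu_kQ_k$, and let $Y_k=\sum_j\mu_k(j)w_j$. Then

$$Y_{k+1}=\nu^{-h}\sum_j\mu_k(j)\mathbf 1_{\Omega_k(j)}w_j. \tag{14}$$

So $(Y_k)$ is an $(\mathcal F_{kh})$-martingale, and each $Y_k$ is bounded.

If $\mu_{k+1}(j)>0$, then $w_j$ survives block $k$. By (14), $Y_{k+2}$ also survives block $k$. Consequently,

$$Y_{k+2}'(z_{(k+1)h}-z_{kh})\ge0.$$

With preview $h$, this increment of $z$ is $\mathcal F_{(k+2)h}$-measurable. For $x_0=w_0$ and any control satisfying (2), the martingale property gives

$$1\le\mathbb E[Y_{K+1}'z_{Kh}]\le C\lambda_1^{-Kh}\big(\mathbb E|Y_{K+1}|^2\;\mathbb E|x_{Kh}|^2\big)^{1/2}. \tag{15}$$

It remains to bound $\mathbb E|Y_K|^2$. Let $\tilde Q_k$ be $Q_k$ with its two kinds of nonzero entries replaced by $1/2$ and $1$, respectively. Put $H_k=\nu^{-h}\mathbb E[\tilde Q_k\otimes\tilde Q_k]$. Entrywise,

$$\mathbb E[Q_k\otimes Q_k]\le\nu^{-h}(\cos\alpha)^{-2}H_k.$$

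Row $(i,j)$ of $H_k$ sums to $\nu^{-h}\mathbb P(\Omega_k(i)\cap\Omega_k(j))$. This is $1$ if $i=j$ and at most $1-c_1$ otherwise. By (13), row $(i,i)$ puts mass at least $c_2/2$ on unequal pairs. Every row of $H_kH_{k+1}$ therefore sums to at most $1-c_1c_2/2=:e^{-2c_3}$. It follows that

$$\mathbb E|Y_K|^2\le\mathbb E\Big(\sum_j\mu_K(j)\Big)^2\le C\big(\nu^{-h}(\cos\alpha)^{-2}e^{-c_3}\big)^K.$$

Together with (15), this gives $h\Delta_h\ge c_3+2\log\cos\alpha$. The right side is at least $c_3/2$ for large $h$. ∎

### C. Actuation over an Erasure Channel

**Assumption 3.** The matrix $A$ is deterministic and invertible, $\mathcal K=\mathbb R$, and $B_t=\gamma_tb$ with $(A,b)$ controllable. The $\gamma_t\in\{0,1\}$ are i.i.d. with $\mathbb P(\gamma_t=0)=q\in(0,1)$.

A time with $\gamma_t=1$ is a *success*. Choose $N\ge1$ such that every root of unity which is a quotient of two eigenvalues of $A$ has order dividing $N$. Put

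$$f_p(t)=p'A^{-t-1}b,\qquad t\in\mathbb Z.$$

By controllability, $f_p\not\equiv0$ when $p\ne0$. If $S$ is a union of residue classes modulo $N$, let $\delta(S)$ be its density and let

$$W_i(S)=\{p\in\mathcal E_i:\ f_p(t)=0\text{ for all }t\notin S\}.$$

These spaces can be found by linear algebra, since it suffices to check $0\le t<nN$.

**Theorem 4.** *Under Assumption 3, as $h\to\infty$,*

$$\log\rho_h=\max_{i,S:\,W_i(S)\ne\{0\}}\Big\{\log\big(\lambda_i^2q^{\delta(S)}\big)+\big(\dim W_i(S)-1\big)\frac{\log h}h\Big\}+O\Big(\frac{\log\log h}h\Big). \tag{16}$$

*In particular, if one can take $N=1$, then*

$$\log\rho_h=\log(\lambda_1^2q)+(d-1)\frac{\log h}h+O\Big(\frac{\log\log h}h\Big).$$

*If $N=1$ and $d=1$, then $\rho_h=\lambda_1^2q$ for all large $h$. These statements are uniform for $q$ in compact subsets of $(0,1)$.*

We use the following theorem of Schmidt [22]. Consider a complex linear recurrence sequence of order at most $n$, indexed by $\mathbb Z$ and not identically zero. Suppose that its characteristic roots are nonzero and that no quotient of two distinct roots is a root of unity. Then its number of zeros is bounded in terms of $n$ alone.

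*Proof.* **Upper bound.** Let $S(p)$ be the union of the residue classes on which $f_p$ does not vanish identically. Schmidt's theorem applies on each such class. Thus $f_p$ has at most $Z$ zeros in $S(p)$, where $Z$ is independent of $p$.

Suppose that $[0,h)$ is not $i$-controllable. Then, for some nonzero $p\in\mathcal V_i$, the function $f_p$ vanishes at every success in the window. Put $S=S(p)$. Exponential polynomials with roots of different moduli are linearly independent on each residue class. Therefore

$$p\in W:=\bigoplus_{j\le i}W_j(S).$$

Let $F$ be the set of successes in $S\cap[0,h)$. The linear forms $w\mapsto f_w(t)$ on $W$, for $t\in F$, all vanish at $p$. They are therefore spanned by the forms at a subset $F_0\subset F$ with $|F_0|\le\dim W-1$.

The times in $S$ whose forms lie in this span include $F$. They are zeros of $f_p$, so there are at most $Z$ of them. Hence, for a given $S$, there are at most $2^Z(h+1)^{\dim W-1}$ possible sets $F$. Each has probability at most $Cq^{h\delta(S)}$. Summing over the $S$ with $W\neq\{0\}$ gives

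$$\chi_i(h)\le C\sum_Sh^{\dim W-1}q^{h\delta(S)}.$$

Now apply Lemma 3 with $T=h$. If $W_j(S)\neq\{0\}$ for some $j<i$, the resulting term is below $\lambda_j^2q^{\delta(S)}$ for large $h$. Otherwise $W=W_i(S)$. This proves the upper bound in (16), with error $O(1/h)$.

If $N=d=1$, then $\chi_1(T)=q^T$, and the terms with $i\ge2$ are eventually smaller than $\lambda_1^2q$. So $\rho_h\le\lambda_1^2q$ for large $h$.

**Lower bound.** Fix $W=W_i(S)$ of dimension $k\ge1$, and write $\lambda=\lambda_i$. Condition on all $\gamma_t$ with $t\notin S$. The bounds below do not depend on their values. For $p\in W$,

$$p'z_{t+1}=p'z_t+\gamma_tf_p(t)u_t.$$

Thus $z_t$, viewed as a linear form on $W$, changes only at successes in $S$. Take $x_0$ to be a unit vector in $W$.

If $k=1$, the event that $S\cap[0,T)$ contains no success gives $\rho_h\ge\lambda^2q^{\delta(S)}$, as required.

Now let $k\ge2$. For $j\ge1$, put

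$$\ell=\Big\lfloor\frac h{\log h}\Big\rfloor,\qquad s=\Big\lceil\frac{h+\ell}{k-1}\Big\rceil,\qquad I_j=\big[(j+k-2)s,\ (j+k-2)s+\ell\big).$$

For large $h$, we have $\ell\le s$.

*Step 1: norms on $W$.* For $p\in W$, the function $\tilde f_p(t)=\lambda^tf_p(t)$ is a combination of the functions $(t/\ell)^a\zeta^t$. Here $0\le a<n$, and $\zeta$ ranges over a fixed finite subset of the unit circle.

The normalized Gram matrix of these functions on $[0,\ell)$ converges, as $\ell\to\infty$, to a direct sum of Hilbert matrices. It is therefore uniformly positive definite for large $\ell$. Their span is shift invariant. Hence, for $R\ge\ell$ and $|t-t_0|\le R$,

$$\tilde f_p(t)^2\le C\Big(\frac R\ell\Big)^{2n}\frac1\ell\sum_{t_0\le\tau<t_0+\ell}\tilde f_p(\tau)^2. \tag{17}$$

In particular, $|p|_j^2=\ell^{-1}\sum_{t\in I_j}\tilde f_p(t)^2$ defines a Euclidean norm on $W$, and

$$\tilde f_p(t)^2\le C|p|_j^2\quad(t\in I_j),\qquad|p|_{j+1}^2\le C(s/\ell)^{2n}|p|_j^2. \tag{18}$$

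*Step 2: splitting the adjoint vector.* A *pattern* of length $K$ is a sequence $\omega=(t_1,\dots,t_K)$ with $t_j\in I_j\cap S$. We construct vectors $p_\omega\in W$, starting from $p_\emptyset=x_0$, such that $f_{p_\omega}$ vanishes at the last $k-1$ entries of $\omega$. If there are fewer entries, it is to vanish at all of them.

Given $p_\omega$, choose a two-dimensional subspace $\Pi\subset W$ that contains $p_\omega$ and on which the forms at the last $k-2$ entries vanish. This is possible because $\dim W=k$.

Give $\Pi$ the inner product of $|\cdot|_{K+1}$, and let $J$ be a quarter turn in $\Pi$. For $t\in I_{K+1}\cap S$, let $g_t\in\Pi$ represent the form $p\mapsto\tilde f_p(t)$. Then

$$\sum_t\langle p,g_t\rangle^2=\ell\,|p|_{K+1}^2,\qquad|g_t|_{K+1}^2\le C.$$

The same relations hold for the vectors $Jg_t$. Define

$$p_{\omega t}=\ell^{-1}\langle p_\omega,Jg_t\rangle Jg_t.$$

This vector lies in $\Pi$ and is orthogonal to $g_t$, so it has the required zeros. The relations above and (18) give

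$$\sum_tp_{\omega t}=p_\omega,\qquad\sum_t|p_{\omega t}|_{K+2}^2\le\eta\,|p_\omega|_{K+1}^2,\qquad\eta=\frac C\ell\Big(\frac s\ell\Big)^{2n}. \tag{19}$$

*Step 3: a conserved quantity.* Identify a pattern of length $K$ with the event that its entries are exactly the successes in $S\cap[0,(K+k-1)s)$. These events are disjoint. Each has probability at least

$$c_h\,q^{Ks\delta(S)}\Big(\frac{1-q}q\Big)^K.$$

On such an event, every success in $S$ before time $(K+1)s$ occurs before $Ks+\ell$. The control at that success sees only times before $Ks+\ell+h\le(K+k-1)s$. So $\omega$ determines both $z_{Ks}$ and $z_{(K+1)s}$ as forms on $W$.

The only possible success in $S\cap[Ks,(K+1)s)$ is among the last $k-1$ entries of $\omega$. Therefore

$$p_\omega'z_{Ks}=p_\omega'z_{(K+1)s}=\sum_tp_{\omega t}'z_{(K+1)s}.$$

By induction, every control with preview $h$ satisfies

$$\sum_{|\omega|=K}p_\omega'z_{Ks}(\omega)=1. \tag{20}$$

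*Step 4: the rate.* Let $X_\omega$ be the infimum of $|x_{Ks}|$ on the event $\omega$. By (17) and the Jordan form of $A'$ on $\mathcal E_i$,

$$|p_\omega'z_{Ks}(\omega)|\le C_hK^C\lambda^{-Ks}|p_\omega|_{K+1}X_\omega.$$

Apply the Cauchy–Schwarz inequality to (20) and use (19). This gives

$$\sum_\omega X_\omega^2\ge c_hK^{-C}\lambda^{2Ks}\eta^{-K}.$$

Multiplying by the probability of a pattern bounds $\mathbb E|x_{Ks}|^2$ from below. Letting $K\to\infty$, we obtain

$$\log\rho_h\ge\log\big(\lambda^2q^{\delta(S)}\big)+\frac1s\log\frac{1-q}{q\eta}.$$

Finally,

$$\frac1s=\frac{k-1}h\Big(1+O\Big(\frac1{\log h}\Big)\Big),\qquad\log\frac1\eta=\log h+O(\log\log h).$$

This proves the lower bound in (16). All constants are uniform for $q$ in compact subsets of $(0,1)$. ∎

## V. Application to Estimation with Intermittent Observations

Theorem 4 also answers a question in which nothing is known in advance. Under Assumption 3, consider a plant $\xi_{t+1}=A'\xi_t+v_t$ whose measurement $y_t=b'\xi_t+\tilde v_t$ arrives when $\gamma_t=1$. Here $v_t$ and $\tilde v_t$ are additive noises, and we extend $(\gamma_t)$ to negative times. An estimator with loss history of length $h\ge1$, as in [18], has the form

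$$\hat\xi_{t+1}=A'\hat\xi_t+\gamma_t\,\Gamma(\gamma_t,\dots,\gamma_{t-h+1})\,(y_t-b'\hat\xi_t).$$

Call it *stable* if its noise-free error dynamics are exponentially stable in mean square. Let $q_h$ be the supremum of the loss probabilities for which a stable estimator of this form exists.

**Corollary 1.** *Under Assumption 3, if $\lambda_1>1$, then*

$$\log q_h=-\max_{i,S:\,W_i(S)\ne\{0\}}\frac1{\delta(S)}\Big\{2\log\lambda_i+\big(\dim W_i(S)-1\big)\frac{\log h}h\Big\}+O\Big(\frac{\log\log h}h\Big).$$

*If $N=1$ and $d=1$, then $q_h=\lambda_1^{-2}$ for all large $h$.*

*Proof.* Transpose a product of error matrices and reverse time. The result has the law of the closed-loop product of (1) under

$$u_t=-\Gamma(\gamma_t,\dots,\gamma_{t+h-1})'x_t.$$

So a stable estimator gives $\rho_h<1$.

Conversely, suppose that $\rho_h<1$. The windows $(\gamma_t,\dots,\gamma_{t+h-1})$ form an observed finite Markov chain, and each initial mode has positive probability. The associated jump LQ problem thus has finite value from every mode. Its Riccati iteration is increasing and bounded. Since $\mathbf C\succ0$, the limit gives a stationary linear feedback that is exponentially stable in mean square [23]. Transposing this feedback gives a stable estimator.

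Let $q_\infty=\min_{i,S}\lambda_i^{-2/\delta(S)}\in(0,1)$, with the minimum over the same pairs. For $q\ge q_\infty$, we have $\rho_h\ge\rho_*\ge1$. On $[q_\infty/2,q_\infty]$, the uniform statements of Theorem 4 locate the supremum of $\{q:\rho_h<1\}$ as claimed. ∎

For $N=1$, the critical value of the Kalman filter is $\lambda_1^{-2}$ [15]. Corollary 1 shows that a finite table of gains reaches this value exactly when $d=1$. Otherwise, the relative loss is asymptotic to $(d-1)(\log h)/h$.

## VI. Examples

**Example 1 (scalar state).** Let $n=1$. Define a $2\times2$ matrix, indexed by signs $s,\sigma$, by

$$\Lambda_{s\sigma}=\mathbb E\big[A^2\,\mathbf 1_{\{sB'\in\mathcal K^*,\ s\sigma A>0\}}\big].$$

The supremum in (3) is over $p=\pm1$. Hence $\beta_T$ is within a factor two of the sum of the entries of the $T$th power of $\Lambda$, and $\rho_*=\operatorname{spr}\Lambda$. This matrix is a linear counterpart of the two coupled equations in [6].

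One step of preview suffices here. Move to zero whenever a control with $|u_t|\le M|x_t|$ allows it, and otherwise apply zero control. The second moments on the two half-lines then evolve by a matrix that decreases to $\Lambda$ as $M\to\infty$. Thus $\rho_1=\rho_*$. The slow convergence in Section IV cannot occur with a scalar state.

**Example 2 (a one-sided actuator with erasures).** Let $A$ be $\lambda$ times a direct sum of planar rotations through angles $\phi_1,\dots,\phi_k$. Let $B_t=\gamma_tb$ with $(A,b)$ controllable and loss probability $q$, and require $u_t\ge0$. Then $\nu(p)=1$ if $b'p\ge0$, and $\nu(p)=q$ otherwise. By (8),

$$\rho_*=\lambda^2q^\theta,\qquad\theta=\inf_{p\ne0}\operatorname{Haar}\{g:b'gp<0\}.$$

If $\pi,\phi_1,\dots,\phi_k$ are rationally independent, the group contains $-I$. Then $\theta=1/2$ and $\rho_*=\lambda^2\sqrt q$.

Suppose instead that $\phi_j=j\phi$ with $\phi/\pi$ irrational. The functions $b'gp$ are then exactly the real trigonometric polynomials of degree at most $k$ with zero mean. Such a polynomial sums to zero over any $k+1$ equally spaced points, so $\theta\ge1/(k+1)$. Equality is a known extremal result [24]. It is attained by

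$$f(\alpha)=\frac{1+\cos((k+1)\alpha)}{\cos\frac\pi{k+1}-\cos\alpha}.$$

Indeed, $f$ has degree $k$ and vanishes at all odd multiples of $\pi/(k+1)$, so its mean is zero. On $[-\pi,\pi]$, it is negative exactly when $|\alpha|<\pi/(k+1)$. Hence

$$\rho_*=\lambda^2q^{1/(k+1)}.$$

Without the sign constraint, both systems have $\rho_*=\lambda^2q$. Harmonic relations among the modes therefore change the threshold for a one-sided actuator while leaving it unchanged for a two-sided one.

## VII. Conclusion

For i.i.d. system matrices with square-integrable $A_t$ and a closed convex cone of controls, we have characterized, in every state dimension, when some finite preview makes the LQ cost finite. The threshold is explicit for deterministic state matrices and for isotropic actuation. In the Gaussian and erasure models, the spectral structure governs the price of finite preview, which can be zero, of order $1/h$, or of order $(\log h)/h$. The constant in the $1/h$ law, the sharp rate for multi-input erasure channels, and the nonconic constraints of [6] are not treated here.

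## References

[1] M. Athans, R. Ku, and S. B. Gershwin, "The uncertainty threshold principle: Some fundamental limitations of optimal decision making under dynamic uncertainty," *IEEE Trans. Autom. Control*, vol. 22, 1977.

[2] W. L. De Koning, "Infinite horizon optimal control of linear discrete time systems with stochastic parameters," *Automatica*, vol. 18, 1982.

[3] X. Chen and X. Y. Zhou, "Stochastic linear-quadratic control with conic control constraints on an infinite time horizon," *SIAM J. Control Optim.*, vol. 43, 2004.

[4] Y. Hu and X. Y. Zhou, "Constrained stochastic LQ control with random coefficients, and application to portfolio selection," *SIAM J. Control Optim.*, vol. 44, 2005.

[5] Y. Hu, X. Shi, and Z. Q. Xu, "Constrained stochastic LQ control with regime switching and application to portfolio selection," arXiv:2004.11832.

[6] W. Wu, J. Gao, D. Li, and Y. Shi, "Explicit solution for constrained stochastic linear-quadratic control with multiplicative noise," arXiv:1709.05529.

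[7] R. F. Brammer, "Controllability in linear autonomous systems with positive controllers," *SIAM J. Control*, vol. 10, 1972.

[8] M. E. Evans and D. N. P. Murthy, "Controllability of discrete-time systems with positive controls," *IEEE Trans. Autom. Control*, vol. 22, 1977.

[9] G. Ranade and A. Sahai, "Control capacity," arXiv:1701.04187.

[10] R. Arya, C.-Y. Chiu, and G. Ranade, "Stabilizability of vector systems with uniform actuation unpredictability," arXiv:2105.04652.

[11] K. D. Running and N. C. Martins, "Optimal preview control of Markovian jump linear systems," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[12] J. Liu, L. Lessard, and P. Seiler, "Stochastic LQR design with disturbance preview," arXiv:2412.06662.

[13] Y. Lin, Y. Hu, G. Shi, H. Sun, G. Qu, and A. Wierman, "Perturbation-based regret analysis of predictive control in linear time varying systems," *NeurIPS*, 2021.

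[14] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. J. Jordan, and S. S. Sastry, "Kalman filtering with intermittent observations," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[15] S. Y. Park and A. Sahai, "Intermittent Kalman filtering: Eigenvalue cycles and nonuniform sampling," *Proc. American Control Conf.*, 2011.

[16] D. Marelli, T. Sui, E. R. Rohr, and M. Fu, "Stability of Kalman filtering with a random measurement equation: Application to sensor scheduling with intermittent observations," *Automatica*, vol. 99, 2019.

[17] L. Schenato, B. Sinopoli, M. Franceschetti, K. Poolla, and S. S. Sastry, "Foundations of control and estimation over lossy networks," *Proc. IEEE*, vol. 95, 2007.

[18] S. C. Smith and P. Seiler, "Estimation with lossy measurements: Jump estimators for jump systems," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[19] G. C. Calafiore and M. C. Campi, "The scenario approach to robust control design," *IEEE Trans. Autom. Control*, vol. 51, 2006.

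[20] J. G. Wendel, "A problem in geometric probability," *Math. Scand.*, vol. 11, 1962.

[21] M. Schweizer, "Approximation pricing and the variance-optimal martingale measure," *Ann. Probab.*, vol. 24, 1996.

[22] W. M. Schmidt, "The zero multiplicity of linear recurrence sequences," *Acta Math.*, vol. 182, 1999.

[23] O. L. V. Costa, M. D. Fragoso, and R. P. Marques, *Discrete-Time Markov Jump Linear Systems*. Springer, 2005.

[24] A. G. Babenko, "An extremal problem for polynomials," *Math. Notes*, vol. 35, 1984.
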